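# Deciding uniform interpolation for regular grammar logics with Löb conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal logics K, GL and iSL have uniform interpolation, while their close relatives K4, S4 and IEL⁻ do not. We locate the boundary exactly in a class that contains all six. The class consists of the multimodal logics, classical or box-only intuitionistic, whose frames are specified by a regular grammar of path axioms and an ω-regular set of forbidden infinite paths. Such a logic has uniform interpolation if and only if three conditions on words hold. The conditions are decidable, given automata for the languages of the grammar and for the forbidden paths. When they hold, a single algorithm computes the interpolants. One instance is uniform interpolation for intuitionistic Gödel-Löb logic iGL.

## 1 Introduction

A logic has uniform interpolation when variables can be removed from formulas with the least possible loss. For every formula $\varphi$ and variable $p$, there must be a strongest $p$-free consequence $\exists p\varphi$ of $\varphi$, and a weakest $p$-free formula $\forall p\varphi$ that implies $\varphi$.

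Pitts [21] proved this for intuitionistic logic IL. It also holds for K, T, GL and Grz [3, 11, 23, 27], for iK [16], and for intuitionistic strong Löb logic iSL [10, 28]. It fails for S4 [12], K4 [3], iK4 and iS4 [14], and IEL⁻, which is iK with the axiom $p\to\Box p$ [19]. Exact classifications are available in some settings where only finitely many logics qualify, such as the intermediate logics [13, 20]. We are concerned throughout with interpolation for implications. Uniform interpolation for the global consequence relation is a different property, which already fails for K [17].

The general proof-theoretic methods give sufficient conditions. One starts from a terminating sequent calculus with rules of a prescribed shape [2, 16]. Another reads fixed point equations off a cyclic proof search, and needs a logic in which they can be solved [1, 24]. Férée, van der Giessen, van Gool and Shillito [10] mechanised the cases of K, GL and iSL by three separate constructions. They proposed to look for a general algorithm that takes a description of a logic and returns a procedure for its uniform interpolants. They also singled out iGL as an open case.

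This article gives such an algorithm, and shows that it succeeds on every logic in its scope that has uniform interpolation at all. Its input is a frame description rather than a calculus. The description has two parts: finitely many path axioms $\Box_a p\to\Box_{c_1}\cdots\Box_{c_n}p$ that form a regular grammar [8, 9], and an ω-regular set of forbidden infinite paths, which expresses conditions of Löb or Grzegorczyk type. The base is classical, or intuitionistic with boxes only. There are no converse modalities.

Our main result, Theorem 1, characterises uniform interpolation for these logics by three decidable conditions. Each of the results on an individual logic listed above is an instance, and so is a positive answer for iGL. The theorem also shows that neither Löb's axiom nor a calculus with size-decreasing rules is enough (Examples 1 and 2). Sections 3 and 4 construct the interpolants, Section 5 proves the conditions necessary, and Section 6 decides them. The proofs are on paper and have not been mechanised.

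## 2 Grammar logics and uniform interpolation

We use the standard effective closure properties of ω-regular languages, and the fact that a nonempty one contains a word of the form $uv^\omega$ [26].

### 2.1 Grammar logics

Let $\Sigma$ be a finite alphabet, with one modality for each letter. For $w=c_1\cdots c_n$, write $\Box_w$ for $\Box_{c_1}\cdots\Box_{c_n}$, and similarly $\Diamond_w$. A *grammar* $G$ is a finite set of productions $a\rightsquigarrow w$, with $a\in\Sigma$ and $w\in\Sigma^*$. Such a production stands for the axiom $\Box_ap\to\Box_wp$.

Write $u\sqsubseteq w$ if $u$ rewrites to $w$ in zero or more steps, and put $L_u=\{w:u\sqsubseteq w\}$. Then $L_\varepsilon=\{\varepsilon\}$ and $L_{uv}=L_uL_v$. For a language $K$, put $u^{-1}K=\{w:uw\in K\}$ and $Kv^{-1}=\{w:wv\in K\}$.

The grammar is *regular* if $L_a$ is regular for every letter $a$. In that case the congruence
$$w\equiv w'\quad\text{iff}\quad \text{for all } a,u,v:\ \ uwv\in L_a\Leftrightarrow uw'v\in L_a$$
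has finitely many classes. Note that
$$b\sqsubseteq w\ \text{ and }\ ubv\in L_a\quad\text{imply}\quad uwv\in L_a. \tag{1}$$
In particular, $b\sqsubseteq b'\sqsubseteq w$ and $b\equiv w$ imply $b'\equiv w$.

A *frame* is a directed graph whose edges are labelled by letters. Put $xR_uy$ if some path from $x$ to $y$, possibly empty, has its label in $L_u$. Then $R_{uv}$ is the composite of $R_u$ and $R_v$, and $u\sqsubseteq w$ implies $R_w\subseteq R_u$. A *model* is a frame with a valuation, and $\Box_a,\Diamond_a$ are interpreted by $R_a$. For $F\subseteq\Sigma^\omega$, an *$F$-frame* is a frame in which no infinite path has its label in $F$.

*Classical formulas* are built from variables with the Boolean connectives and these modalities. We write $\supset$ for Boolean implication, and $\neg$ is always Boolean negation.

**Definition 1.** A *presentation* is a pair $(G,F)$, where $G$ is a regular grammar and $F\subseteq\Sigma^\omega$ is ω-regular. Its *classical logic* $\mathsf C(G,F)$ is the set of classical formulas true everywhere in all models on $F$-frames.

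For the intuitionistic case, one letter plays the part of the order.

**Definition 2.** A presentation is *intuitionistic* if it has a distinguished letter $\iota$ such that:

- $G$ contains $\iota\rightsquigarrow\varepsilon$, and $a\rightsquigarrow\iota a$ and $a\rightsquigarrow a\iota$ for every $a\in\Sigma$;
- $L_a\ne L_\iota$ for $a\neq\iota$, and $\iota^\omega\in F$.

We write $\le$ for the preorder $R_\iota$. A model is *persistent* if its variables denote upward closed sets. *Intuitionistic formulas* are built from variables and $\bot$ with $\wedge,\vee,\to$ and the $\Box_a$ for $a\ne\iota$. We regard them as classical formulas by reading $\varphi\to\psi$ as $\Box_\iota(\varphi\supset\psi)$. The *intuitionistic logic* $\mathsf I(G,F)$ consists of those that are true everywhere in all persistent models on $F$-frames.

Composing $R_a$ with $\le$ on either side leaves it unchanged. Hence intuitionistic formulas denote upward closed sets in persistent models.

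The alphabet $\{\iota\}$ gives IL. The table shows some logics with one modality $\Box_a$, omitting what Definition 2 prescribes.

| Base | Productions | Nothing further forbidden | $F=\Sigma^\omega$ |
|---|---|---|---|
| classical | none | K | K |
| classical | $a\rightsquigarrow\varepsilon$ | T | T |
| classical | $a\rightsquigarrow aa$ | K4 | GL |
| classical | $a\rightsquigarrow aa,\ a\rightsquigarrow\varepsilon$ | S4 | Grz |
| intuitionistic | none | iK | iK |
| intuitionistic | $a\rightsquigarrow aa$ | iK4 | iGL |
| intuitionistic | $\iota\rightsquigarrow a$ | IEL⁻ | iSL |

Adding $a\rightsquigarrow\varepsilon$ to iK4 gives iS4. These identifications are the usual completeness theorems for finite frames; see [6, 14]. To turn a finite partial order into a graph, take its strict pairs as edges. The production $a\rightsquigarrow a^{n+1}$ with $F=\Sigma^\omega$ likewise describes the frames of Sacchetti's logics [22, 25].

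### 2.2 Uniform interpolation

**Definition 3.** A logic has *uniform interpolation* if, for all $\varphi$ and $p$, its language contains formulas $\exists p\varphi$ and $\forall p\varphi$ with these properties.

1. *$p$-freeness.* They use only variables of $\varphi$ other than $p$.
2. *Implication.* $\varphi$ implies $\exists p\varphi$, and $\forall p\varphi$ implies $\varphi$.
3. *Uniformity.* Let $\chi$ be $p$-free. If $\varphi$ implies $\chi$, then so does $\exists p\varphi$. If $\chi$ implies $\varphi$, then it implies $\forall p\varphi$.

Several variables can be removed one after another. Classically it suffices to construct $\exists p$, since $\neg\exists p\neg\varphi$ serves as $\forall p\varphi$.

### 2.3 The criterion

Call an infinite word *recurrent* if, for some letter $a$, infinitely many of its prefixes lie in $L_a$. Along a path with such a label, a single box constrains infinitely many positions. Call a finite word *relevant* if it is a suffix of a word in some $L_a$.

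- **(W) Well-foundedness.** Every recurrent word has a suffix in $F$.
- **(A) Absorption.** If $uv^\omega$ is recurrent, then $v$ has a cyclic shift $cw$, with $c\in\Sigma$, such that $c\sqsubseteq(cw)^nc$ for some $n\geq1$.
- **(B) Boundedness.** There is a number $B$ such that every relevant $w$ admits a word $b$ with $|b|\le B$, $b\sqsubseteq w$ and $b\equiv w$.

Condition (W) provides Löb induction wherever a box can act infinitely often. Condition (A) lets a single modality skip whole periods of such a path, so that a hidden variable cannot count them. Factors of the form $c\cdots c$ derivable from $c$ also govern the theory of well quasi-ordered derivation relations [5, 18]. Condition (B) says that the joint effect of several boxes across a long path can be reproduced across a short one.

**Theorem 1.** *Let $\mathsf L$ be the classical logic of a presentation $(G,F)$, or the intuitionistic logic of an intuitionistic presentation $(G,F)$.*

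1. *$\mathsf L$ has uniform interpolation if and only if (W), (A) and (B) hold.*
2. *This is decidable from $G$, finite automata for the languages $L_a$, and a Büchi automaton for $F$.*
3. *If it holds, $\exists p\varphi$ and $\forall p\varphi$ are computable from these data, $\varphi$ and $p$.*

## 3 Classical grammar logics

Fix a presentation satisfying (A), a number $B\ge 0$, and a classical formula $\varphi$ in negation normal form. We describe a finite search tree for $\varphi$ and read the interpolant off it.

### 3.1 Termination of the search

**Lemma 1.** *Colour the positions of a recurrent word $\alpha_1\alpha_2\cdots$ with finitely many colours. Then there are positions $i<j$ of the same colour with $\alpha_i\sqsubseteq\alpha_i\cdots\alpha_j$.*

*Proof.* For a fixed set of colours, the coloured counterexamples form an ω-regular language. If it is nonempty, it contains a word $uv^\omega$ whose colouring has period $|v|$ after $u$. The factor $(cw)^nc$ supplied by (A) occurs in $v^\omega$, and its two ends have the same colour. This is a contradiction. ∎

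As in tableaux for regular grammar logics [15], we track boxes by automaton states, represented here by languages. Let $\mathcal Q$ consist of $\emptyset$, $\{\varepsilon\}$ and all the quotients $u^{-1}L_a$. This is a finite set, closed under left quotients. By (1), its members are upward closed for $\sqsubseteq$.

An *obligation* is a pair $(K,\psi)$, with $K\in\mathcal Q$ and $\psi$ a subformula of $\varphi$. A point *satisfies* it if $\psi$ holds at the end of every path from that point with label in $K$. A *state* $\Delta$ is a set of obligations, and
$$w^{-1}\Delta=\{(w^{-1}K,\psi):(K,\psi)\in\Delta\}.$$
A formula $\psi$ is *due* in $\Delta$ if $(K,\psi)\in\Delta$ for some $K$ containing $\varepsilon$. A state is *active* if some formula is due in it. The initial state is $\Delta_0=\{(\{\varepsilon\},\varphi)\}$.

The *canopy* $\mathrm{Can}(\Delta)$, a name we borrow from [10], consists of the sets $\Gamma$ of subformulas of due formulas such that:

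- $\Gamma$ contains all due formulas, and contains neither $\bot$ nor two complementary literals;
- $\Gamma$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
- if $\Box_a\psi\in\Gamma$ and $\varepsilon\in L_a$, then $\psi\in\Gamma$.

An inactive state has canopy $\{\emptyset\}$. Put
$$\Delta+\Gamma=\Delta\cup\{(L_a,\psi):\Box_a\psi\in\Gamma\}.$$
A formula $\Diamond_c\psi\in\Gamma$ is *pending* unless $\varepsilon\in L_c$ and $\psi\in\Gamma$.

A *move* is a triple consisting of a kind, a word and a new state. The moves from $(\Delta,\Gamma)$ are the following.

| Kind | Word | New state | Available if |
|---|---|---|---|
| $\Box$ | $b$ | $b^{-1}(\Delta+\Gamma)$ | $1\le\lvert b\rvert\le B$ and the new state is active |
| $\Diamond_c\psi$ | $c$ | $c^{-1}(\Delta+\Gamma)\cup\{(\{\varepsilon\},\psi)\}$ | $\Diamond_c\psi\in\Gamma$ is pending |

A *play* is a sequence $h=m_1\cdots m_n$ in which $m_j$, with word $b_j$ and new state $\Delta_j$, is a move from $(\Delta_{j-1},\Gamma)$ for some $\Gamma\in\mathrm{Can}(\Delta_{j-1})$. A move $m$ with word $b$ *repeats* in $h$ if, for some $j\le n$,
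$$m=m_j\quad\text{and}\quad b_j\sqsubseteq b_j\cdots b_n\,b. \tag{2}$$
A play is *reduced* if none of its moves repeats in the part preceding it.

**Lemma 2.** *There are finitely many reduced plays.*

*Proof.* Otherwise König's lemma gives an infinite sequence $m_1m_2\cdots$ whose prefixes are all reduced plays. All its states are active. Let $d$ be the largest number such that a formula of modal depth $d$ is due in infinitely many $\Delta_n$. Choose $l$ so that all formulas due in any $\Delta_n$ with $n\ge l$ have depth at most $d$.

The obligations created after stage $l$ concern formulas of depth less than $d$. So all later obligations of depth $d$ are quotients of members of $\Delta_l$. Hence there is one $(K,\psi)\in\Delta_l$ with $b_{l+1}\cdots b_n\in K$ for infinitely many $n$. This $K$ has the form $u^{-1}L_a$, and $u\,b_{l+1}b_{l+2}\cdots$ is recurrent.

Give each position of $u$ its own colour. Colour each position of $b_j$ by the move $m_j$ and its offset in $b_j$. Lemma 1 yields equal moves $m_j=m_{n+1}$, with $j\le n$, and a factorisation $b_j=vcw$ such that
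$$c\sqsubseteq cw\,b_{j+1}\cdots b_n\,vc.$$
Therefore $b_j\sqsubseteq b_j\cdots b_nb_{n+1}$, so $m_{n+1}$ repeats. This is a contradiction. ∎

### 3.2 Computing uniform interpolants

**Definition 4.** Let $h$ be a reduced play with last state $\Delta$. Define
$$\mathsf E_p(h)=\bigvee_{\Gamma}\Big(\bigwedge\mathrm{Lit}_p(\Gamma)\ \wedge\ \bigwedge_{m}\Box_{b}\,\mathsf E_p(hm)\ \wedge\ \bigwedge_{m'}\Diamond_{c}\,\mathsf E_p(hm')\Big),$$
where:

- $\Gamma$ ranges over the members of $\mathrm{Can}(\Delta)$ for which no diamond move from $(\Delta,\Gamma)$ repeats in $h$;
- $\mathrm{Lit}_p(\Gamma)$ is the set of literals in $\Gamma$ other than $p$ and $\neg p$;
- $m$ ranges over the box moves from $(\Delta,\Gamma)$ that do not repeat in $h$, and $b$ is the word of $m$;
- $m'$ ranges over the diamond moves from $(\Delta,\Gamma)$, and $c$ is the word of $m'$.

Write $\mathsf E_p$ for the value at the empty play.

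The recursion terminates by Lemma 2, and $\mathsf E_p$ uses only variables of $\varphi$ other than $p$.

For GL, a move repeats exactly when it has occurred before. Discarding a disjunct with a repeated diamond then does the work of the diagonal formula in the GL rule. Omitting a repeated box corresponds to the truncation in Bílková's auxiliary function $\mathsf N$ [4, 10]. Condition (2) says when these two steps remain sound for other logics.

### 3.3 Correctness proof

**Lemma 3.** *Suppose each point $z$ of a model is assigned a state $\Delta_z$ and a set $\Gamma_z\in\mathrm{Can}(\Delta_z)$ such that:*

- *the literals in $\Gamma_z$ hold at $z$;*
- *$\Delta_{z'}\supseteq c^{-1}(\Delta_z+\Gamma_z)$ for each $c$-edge from $z$ to $z'$;*
- *each pending $\Diamond_c\psi\in\Gamma_z$ has a $c$-edge from $z$ to some $z'$ with $\psi\in\Gamma_{z'}$.*

*Then all formulas in $\Gamma_z$ hold at $z$.*

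*Proof.* Use induction on formulas. Let $\Box_a\psi\in\Gamma_z$, and take a path from $z$ to $z'$ with label $w\in L_a$. If the path is empty, then $\psi\in\Gamma_z$. Otherwise $(w^{-1}L_a,\psi)\in\Delta_{z'}$, so $\psi$ is due there and belongs to $\Gamma_{z'}$. The other cases are immediate. ∎

**Lemma 4.** *Assume (W) and (A), and let $\varphi$ hold at a point $x_0$ of a model $M$ on an $F$-frame.*

1. *$\mathsf E_p$ holds at $x_0$.*
2. *There are a finite tree $T$ and a map $f:T\to M$, sending the root to $x_0$, such that $f(z)R_cf(z')$ for each $c$-edge from $z$ to $z'$. With the valuation pulled back along $f$, the root satisfies $\varphi$. The height of $T$ has a bound depending only on $G$ and $\varphi$.*

*Proof.* A *run* is a reduced play $h=m_1\cdots m_n$ together with consecutive paths $\pi_1,\dots,\pi_n$ starting at $x_0$. We require that $\pi_j$ has its label in $L_{b_j}$ and ends at a point $x_j$ satisfying $\Delta_j$. If $m_j$ has kind $\Diamond_c\psi$, we also require $\pi_j$ to be a *last witness*: no proper extension of $\pi_j$ has its label in $L_c$ and ends at a point satisfying $\psi$. The empty play is a run.

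Given a run, let $\Gamma$ consist of those subformulas of formulas due in $\Delta_n$ that hold at $x_n$. Then $\Gamma\in\mathrm{Can}(\Delta_n)$, and $x_n$ satisfies $\Delta_n+\Gamma$. Since the members of $\mathcal Q$ are upward closed, every $R_b$-successor of $x_n$ satisfies $b^{-1}(\Delta_n+\Gamma)$. So a non-repeating box move with word $b$ extends the run along any path with label in $L_b$.

Now let $m$ be the move for a pending $\Diamond_c\psi\in\Gamma$. Being true and pending, this formula is witnessed by a nonempty path $\pi$. Suppose $m$ repeats $m_j$. By (2), the path $\pi_j\cdots\pi_n\pi$ has its label in $L_c$, which contradicts the choice of $\pi_j$ as a last witness. So $m$ does not repeat. Moreover, $\pi$ extends to a last witness. Otherwise there would be an infinite path with a recurrent label, which (W) excludes. Thus $m$ extends the run.

By backward induction on runs, $x_n$ satisfies the disjunct of $\mathsf E_p(h)$ indexed by $\Gamma$. This proves the first claim.

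For the second, start from the empty run and recursively choose one extension for each diamond move, labelling the edge with the word of the move. Let $f$ send a run to its last point. Lemma 2, with $B=0$, bounds the height of this tree. Lemma 3 shows that its root satisfies $\varphi$. ∎

**Theorem 2.** *If (W), (A) and (B) hold, then $\mathsf C(G,F)$ has uniform interpolation. With $B$ as in (B), one may take $\exists p\varphi=\mathsf E_p$.*

*Proof.* Only uniformity remains. Let $\chi$ be a $p$-free consequence of $\varphi$, and suppose that $\mathsf E_p\wedge\neg\chi$ is satisfiable on an $F$-frame. By Lemma 4(2), applied to this formula, it holds at the root $x_0$ of a finite tree $N$. As in the bisimulation quantifier method [7, 27], we build a model of $\varphi$ that is bisimilar to $N$ except for $p$.

A *realisation* is a reduced play $m_1\cdots m_n$, with points $x_0,\dots,x_n$ of $N$ and sets $\Gamma_0,\dots,\Gamma_n$, such that:

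- $\Gamma_j$ indexes a disjunct of $\mathsf E_p(m_1\cdots m_j)$ that holds at $x_j$;
- $m_j$ is a move from $(\Delta_{j-1},\Gamma_{j-1})$, and $x_{j-1}R_{b_j}x_j$.

The empty play has a realisation. Every realisation can be continued in two ways.

**(a)** *Each diamond move from $(\Delta_n,\Gamma_n)$ extends it to a longer realisation.* This follows from the corresponding conjunct at $x_n$.

**(b)** *Suppose a nonempty path from $x_n$ to $y$ has label $w$, and $\Delta'=w^{-1}(\Delta_n+\Gamma_n)$ is active. Then some realisation has last point $y$ and last state $\Delta'$.*

To prove (b), note that $w$ lies in a member of $\mathcal Q$, and so is relevant. Choose $b$ by (B). It is nonempty, since $b\sqsubseteq w$. We have $x_nR_by$, and $b\equiv w$ gives $b^{-1}(\Delta_n+\Gamma_n)=\Delta'$. Thus $m=(\Box,b,\Delta')$ is a move from $(\Delta_n,\Gamma_n)$.

If $m$ does not repeat, then $y$ satisfies $\mathsf E_p(m_1\cdots m_nm)$, and we extend the realisation. If $m$ repeats $m_j$, then (2) gives $x_{j-1}R_{b_j}y$. The chosen disjunct at $x_{j-1}$ has the conjunct $\Box_{b_j}\mathsf E_p(m_1\cdots m_j)$. So we may cut the realisation after $m_j$, replace $x_j$ by $y$, and choose a new $\Gamma_j$. Since $\Delta_j=\Delta'$, this proves (b).

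We now build a tree $T$. Each node $z$ carries a realisation and a path $\pi$ in $N$ starting at its last point $x_n$. Let $f(z)$ be the endpoint of $\pi$, and let $w$ be its label. Put
$$(\Delta_z,\Gamma_z)=\begin{cases}(\Delta_n,\Gamma_n)&\text{if $\pi$ is empty,}\\ (w^{-1}(\Delta_n+\Gamma_n),\emptyset)&\text{otherwise.}\end{cases}$$
In the second case the state will always be inactive. The root carries a realisation of the empty play, and the empty path. A node has children of two sorts.

- For each $c$-edge of $N$ leaving $f(z)$, it has a $c$-child. Extend $\pi$ by this edge. If $(wc)^{-1}(\Delta_n+\Gamma_n)$ is inactive, the child carries the same realisation and the extended path. Otherwise it carries the realisation given by (b), and the empty path.
- If $\pi$ is empty, it also has a $c$-child for each diamond move from $(\Delta_n,\Gamma_n)$ with word $c$. This child carries the realisation given by (a), and the empty path.

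Children of the first sort move strictly away from the root of $N$. Those of the second sort never move towards it, and they lengthen the play. Since $N$ is finite, Lemma 2 shows that $T$ has no infinite branch. Hence $T$ is an $F$-frame.

Make $p$ true at $z$ exactly when $p\in\Gamma_z$, and pull the other variables back along $f$. The literals in $\Gamma_z$ then hold at $z$, because of the conjuncts $\mathrm{Lit}_p$. Lemma 3 applies, so the root of $T$ satisfies $\varphi$, and therefore $\chi$.

Each $c$-edge of $T$ is mapped into $R_c$, so $f$ preserves every $R_a$. Each path of $N$ starting at $f(z)$ lifts to a path from $z$ with the same label. Thus $f$ is a bounded morphism for the $p$-free language. It follows that $\chi$ holds at $x_0$, a contradiction. ∎

## 4 Intuitionistic grammar logics

Let $(G,F)$ be intuitionistic. We transfer Theorem 2 along the Gödel translation, in the way one passes from Grz to IL.

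**Lemma 5.** *For every classical formula $\varphi$ and letter $a$, the formula $\Box_a\varphi$ is equivalent on persistent models to an intuitionistic formula. This formula is computable and has no new variables.*

*Proof.* By induction on modal depth, $\varphi$ is equivalent to a Boolean combination of intuitionistic formulas. Its conjunctive normal form can be written as $\bigwedge_j(\psi_j\supset\chi_j)$, with $\psi_j,\chi_j$ intuitionistic. Since $R_{a\iota}=R_a$, the formula $\Box_a\varphi$ is equivalent to $\bigwedge_j\Box_a(\psi_j\to\chi_j)$. If $a=\iota$, omit the outer boxes. ∎

**Theorem 3.** *If an intuitionistic presentation satisfies (W), (A) and (B), then $\mathsf I(G,F)$ has uniform interpolation, with computable interpolants.*

*Proof.* Let $\psi^\sharp$ result from $\psi$ by replacing every variable $q$ with $\Box_\iota q$. The formulas $\psi$ and $\psi^\sharp$ agree on persistent models. Moreover, $\psi$ holds in all persistent models on a frame exactly when $\psi^\sharp$ holds in all models on it.

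For intuitionistic $\varphi$, form $\theta=\exists p\,\varphi^\sharp$ and $\eta=\forall p\,\varphi^\sharp$ in $\mathsf C(G,F)$. We claim that $\Box_\iota\theta$ and $\Box_\iota\eta$, rewritten by Lemma 5, are the required formulas.

On persistent models, $\varphi$ implies $\theta$ and is upward closed, so it implies $\Box_\iota\theta$. Also $\Box_\iota\eta$ implies $\eta$, and hence $\varphi$.

Let $\chi$ be intuitionistic and $p$-free. If $\varphi\to\chi$ belongs to $\mathsf I(G,F)$, then $\theta\supset\chi^\sharp$ belongs to $\mathsf C(G,F)$. So $\Box_\iota\theta$ implies $\chi$ on persistent models. If $\chi\to\varphi$ belongs to $\mathsf I(G,F)$, then $\chi^\sharp\supset\eta$ belongs to $\mathsf C(G,F)$. So on persistent models $\chi$ implies $\eta$, and by upward closure it implies $\Box_\iota\eta$. ∎

## 5 Necessity of the conditions

Throughout this section, $\mathsf L$ is as in Theorem 1 and has uniform interpolation. To treat both cases together, we put $\iota=\varepsilon$ in the classical case. Then $\le$ is equality and every model is persistent. We work with classical formulas, and "implies" refers to persistent models on $F$-frames.

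### 5.1 Markers and periodic models

**Lemma 6.** *Let $\varphi$ be a classical formula with a conjunct $\rho$ in which the variables $\bar p$ do not occur. There is a formula $\theta$, in the variables of $\varphi$ outside $\bar p$, such that:*

1. *$\varphi$ implies $\theta$;*
2. *if $\theta$ holds at a point $x$ of a persistent model on an $F$-frame, and $\rho$ fails at every $y\neq x$ with $x\le y$, then every $\bar p$-free consequence of $\varphi$ holds at $x$.*

*Proof.* By Lemma 5, $\Box_\iota\neg\varphi$ can be expressed in the language of $\mathsf L$. Put $\theta=\neg\forall\bar p\,\Box_\iota\neg\varphi$. The first claim follows from the implication property.

If $\chi$ is a $\bar p$-free consequence of $\varphi$, then $\Box_\iota\neg(\rho\wedge\chi)$ implies $\Box_\iota\neg\varphi$. By Lemma 5 and uniformity, it implies $\neg\theta$. So $\theta$ implies $\Diamond_\iota(\rho\wedge\chi)$, which gives the second claim. ∎

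Let $X$ be a $\le$-antichain in an acyclic frame. Its upward closure ${\uparrow}X$ and the set ${\uparrow}X\setminus X$ are both upward closed. Interpreting two fresh variables $q,q'$ by these sets makes $q\wedge\neg q'$ true exactly on $X$. We call this formula a *marker* for $X$.

Next, consider a recurrent word $uv^\omega$. Without changing the infinite word, we can lengthen $u$ and replace $v$ by a power of a cyclic shift so that, for some letter $a$ and word $e$,
$$u\neq\varepsilon,\qquad v=ee,\qquad e\equiv ee,\qquad uv^n\in L_a\ \text{ for all }n\ge0. \tag{3}$$
Indeed, after a shift we have $uv^n\in L_a$ for infinitely many $n$. Choose $m\ge1$ with $v^m\equiv v^{2m}$, and one such $n\ge m$. Then take $uv^n$ as the new $u$, and $v^m$ as $e$.

Assume (3). Write $v=v_1\cdots v_k$, so $k\geq2$, and read the indices modulo $k$. The *comb* $C$ is the following frame. For each $n\ge0$ it has

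- a *tooth*, which is a path labelled $uv$ from a point $r_n$ to a point $s_n$;
- a *segment*, which is a path labelled $v$ from $s_{n+1}$ to $s_n$.

These paths share no points other than the $s_n$. The comb has no infinite paths, so it is an $F$-frame.

The points of the $n$-th tooth and the inner points of the $n$-th segment have *level* $n$. The shift $\sigma$ sends each tooth and segment to the next one, and preserves edges. The point reached from $r_n$ by reading $u$ is a *start point*. A point at distance $j$ from a start point has *phase* $j\bmod k$.

Call a set $X$ *stable* if $x\in X\Leftrightarrow\sigma x\in X$ for all $x$ of sufficiently high level. Since $\sigma$ has finitely many orbits, the implication from left to right at high levels is already enough. In particular, the marker variables of an antichain $X$ with $\sigma X\subseteq X$ denote stable sets. So do those of $\{s_0\}$.

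**Lemma 7.** *If the variables of a formula denote stable subsets of $C$, then so does the formula.*

*Proof.* The Boolean cases are clear. Suppose the truth of $\chi$ is invariant under $\sigma$ from level $n$ on. Let $x$ have level above $n$ and satisfy $\Diamond_c\chi$, witnessed by a path to $y$.

If $y$ has level at least $n$, shift the whole path by $\sigma$. Otherwise the path contains the $n$-th segment. The label of the path from $\sigma x$ to $y$ is then obtained by doubling that copy of $v$, and it lies in $L_c$ because $v\equiv vv$. In both cases $\sigma x$ satisfies $\Diamond_c\chi$. ∎

### 5.2 Absorption

When absorption fails, hidden variables can count periods modulo two. This is a form of the familiar parity argument from temporal logic [29].

**Proposition 1.** *Condition (A) holds.*

*Proof.* Let $uv^\omega$ violate (A). A power of a cyclic shift of $v$ still violates it, so we may assume (3). Then
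$$v_j\not\sqsubseteq v_j(v_{j+1}\cdots v_{j+k})^m\quad\text{for all $j$ and all } m\geq1. \tag{4}$$
The points of phase $j$ in $C$ form an antichain. Otherwise $\iota\sqsubseteq(v_{j+1}\cdots v_{j+k})^m$ for some $m\ge1$, and $v_j\sqsubseteq v_j\iota$ would contradict (4).

Choose markers $\mu_j$ for the phases, $\rho$ for the set of all $r_n$, $\mathit{start}$ for the start points, and $\mathit{end}$ for $\{s_0\}$. Take fresh variables $p_j$, indexed modulo $2k$. Let
$$\varphi=\rho\wedge\bigwedge_{0\le i<k}\Box_a\Box_{v_1\cdots v_i}\,\psi,$$
where
$$\psi=(\mathit{start}\supset\Box_{v_1}p_1)\wedge\bigwedge_{j\bmod 2k}(\mu_j\wedge p_j\supset\Box_{v_{j+1}}p_{j+1})\wedge(\mathit{end}\supset\neg p_0).$$
Remove the $p_j$ by Lemma 6, obtaining $\theta$. We show that $\theta$ holds at $r_n$ exactly when $n$ is even. This contradicts Lemma 7.

Put $m=(n+1)k$, and let $x_0,\dots,x_m=s_0$ be the path from the $n$-th start point.

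Suppose $n$ is odd, so that $2k$ divides $m$. The formula
$$\Diamond_u\big(\mathit{start}\wedge\Diamond_{v_1}(\mu_1\wedge\Diamond_{v_2}(\mu_2\wedge\cdots\Diamond_{v_m}(\mu_m\wedge\mathit{end})\cdots))\big)$$
holds at $r_n$. It is inconsistent with $\varphi$. Indeed, in any model of both formulas, (3) forces $\psi$ at all the successive witnesses. The witness of $\mu_j$ therefore satisfies $p_j$, and the last one satisfies both $p_0$ and $\neg p_0$. By Lemma 6(2), $\theta$ fails at $r_n$.

Suppose $n$ is even. Make $p_j$ true exactly at the $R_{v_j}$-successors of the points $x_i$ with $i+1=j$ modulo $2k$. These sets are upward closed.

Let $x_l$ satisfy $\mu_j\wedge p_j$. Then $x_iR_{v_j}x_l$ for such an $i$, and $l=i+1$ modulo $k$. By (4) and $k\ge2$, we have $l=i+1$. Hence $l=j$ modulo $2k$, and $x_l$ satisfies $\Box_{v_{j+1}}p_{j+1}$. The same argument shows that $x_m$ does not satisfy $p_0$, because $m=k$ modulo $2k$. Also $x_0$ satisfies $\Box_{v_1}p_1$. Thus $\psi$ holds everywhere on the path from $r_n$. So $r_n$ satisfies $\varphi$, and hence $\theta$. ∎

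### 5.3 Well-foundedness

When well-foundedness fails, a hidden variable can assert the existence of an infinite path. This is the idea behind the counterexamples for S4, K4 and IEL⁻ [3, 12, 19].

**Proposition 2.** *Condition (W) holds.*

*Proof.* The recurrent words with no suffix in $F$ form an ω-regular language. Suppose it is nonempty. It then contains a word $uv^\omega$ satisfying (3). Form the comb, and let $\rho$ mark the $r_n$. Define
$$\Diamond'\chi=\begin{cases}\Diamond_v\chi&\text{if }\varepsilon\notin L_e,\\ \Diamond_e(\mu\wedge\Diamond_e(\neg\mu\wedge\chi))&\text{if }\varepsilon\in L_e,\end{cases}$$
where $\mu$ marks the points of phase $k/2$.

In the second case we must check, for intuitionistic presentations, that these points form an antichain. If they do not, then $\iota\sqsubseteq e^{2m}$ for some $m\ge1$, and so $\iota\sqsubseteq e$. Every letter of $e$ rewrites to $\varepsilon$. Hence each letter $c$ of $e$ satisfies $\iota\sqsubseteq e\sqsubseteq c\sqsubseteq c\iota\sqsubseteq\iota$, and so $c=\iota$. But then $uv^\omega$ has the suffix $\iota^\omega\in F$, contrary to its choice.

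In both cases a witness for $\Diamond'$ is an $R_v$-successor reached by a nonempty path. Let
$$\varphi=\rho\wedge\Diamond_u\neg p\wedge\Box_a(\neg p\supset\Diamond'\neg p),$$
and remove $p$ by Lemma 6, obtaining $\theta$. By (3), $\varphi$ implies $\Diamond_u(\Diamond')^m\top$ for every $m$. The paths from any given $r_n$ have bounded length, so $\theta$ fails at every $r_n$.

By Lemma 7, choose $n$ such that the marker variables and all subformulas of $\theta$ are invariant under $\sigma$ from level $n$ on. Form $C'$ by adding a $v_1$-edge from $s_n$ to the first inner point of the $n$-th segment. This creates one cycle, labelled $v$. Every infinite path in $C'$ is labelled by a suffix of $uv^\omega$, so $C'$ is an $F$-frame.

Consider a path in $C'$ from $x$ to $y$ that uses the new edge $m>0$ times. Then $x$ has level at least $n$, and the path has the same label as the path in $C$ from $\sigma^mx$ to $y$. It follows that the marker variables remain upward closed. It also follows, by induction, that subformulas of $\theta$ have the same truth values in $C'$ as in $C$: a diamond witnessed at $x$ by a new path was already true at $\sigma^mx$, and hence at $x$. So $\theta$ fails at $r_n$ in $C'$.

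Let $D$ be the greatest fixed point of $\Diamond'$ on subsets of $C'$. It is downward closed, since $R_{\iota e}=R_e$. It contains $s_n$ and the $n$-th start point, because of the cycle. Making $p$ true exactly outside $D$ gives a persistent model in which $r_n$ satisfies $\varphi$. Then $r_n$ satisfies $\theta$, a contradiction. ∎

### 5.4 Boundedness

We may now use (W) and (A), and with them Lemmas 1 and 4. Call a language *finitely based* if it is a finite union of languages $L_u$. An upward closed language $K$ is finitely based exactly when each $w\in K$ admits some $b\sqsubseteq w$ in $K$, with a common bound on $|b|$.

**Lemma 8.** *Every quotient $u^{-1}L_a$ is finitely based.*

*Proof.* For a letter $c$, the language $c^{-1}L_{a_1\cdots a_n}$ is the union of the languages $(c^{-1}L_{a_j})L_{a_{j+1}\cdots a_n}$ over those $j$ with $\varepsilon\in L_{a_1\cdots a_{j-1}}$. By induction on $|u|$, it therefore suffices to treat $K=c^{-1}L_a$.

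For each $w\in K$, choose a shortest $b\in K$ with $b\sqsubseteq w$. Take a derivation tree of $cb$ from $a$. Let $c=a_0,a_1,\dots,a_m=a$ label the branch from the first letter of $cb$ to the root. Let $w_j$ list those right siblings of the node $a_{j-1}$ that produce a nonempty factor of $b$. Then
$$a_j\sqsubseteq cw_1\cdots w_j,\qquad w_1\cdots w_m\sqsubseteq b,\qquad |w_1\cdots w_m|\le|b|.$$
We may thus choose $b=w_1\cdots w_m$. The lengths of the $w_j$ are bounded by the lengths of the productions. So the prefixes of $cb$ that belong to $\bigcup_{d\in\Sigma}L_d$ occur with uniformly bounded gaps.

Suppose the chosen words have unbounded length. By König's lemma there is an infinite word $\beta$, each of whose prefixes is a prefix of a chosen word. Then $c\beta$ is recurrent. Colour each position $i$ of $\beta$ by the $\equiv$-class of $\beta_1\cdots\beta_i$, and give $c$ its own colour. Lemma 1 provides $i<j$ with
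$$\beta_1\cdots\beta_i\equiv\beta_1\cdots\beta_j\quad\text{and}\quad\beta_i\sqsubseteq\beta_i\cdots\beta_j.$$
Take a chosen word $b$ that begins with $\beta_1\cdots\beta_j$, and delete $\beta_{i+1}\cdots\beta_j$ from it. The result is a shorter word $b'\in K$ with $b'\sqsubseteq b$. This contradicts the choice of $b$. ∎

**Lemma 9.** *For all words $u_0,\dots,u_m$ and $v_0,\dots,v_m$ with $v_0=\varepsilon$, the language $K=\bigcap_jL_{u_j}v_j^{-1}$ is finitely based.*

*Proof.* The language is upward closed. If some $u_j$ is empty, then $K\subseteq\{\varepsilon\}$, so assume that none is. Take formulas $\rho,\mu_0,\dots,\mu_m$ of the form $q\wedge\neg q'$, in distinct variables, and put
$$\varphi=\rho\wedge\bigwedge_j\Box_{u_j}p_j\wedge\Box_{u_0}\neg\bigwedge_j\Diamond_{v_j}(\mu_j\wedge p_j).$$
Remove the $p_j$ by Lemma 6, obtaining $\theta$. Let $H$ be the height bound of Lemma 4(2) for $\neg\theta$.

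Fix $w\in K$. Let $M$ be the tree consisting of a path labelled $w$ from a root $r$ to a point $x$, followed by separate branches labelled $v_j$ from $x$ to points $x_j$. If $v_j$ is empty, then $x_j=x$. Interpret $\rho$ and $\mu_j$ as markers for $\{r\}$ and $\{x_j\}$.

Since $u_j\sqsubseteq wv_j$ for all $j$, the formula $\varphi$ implies $\neg\Diamond_w\bigwedge_j\Diamond_{v_j}\mu_j$. This consequence fails at $r$, so $\neg\theta$ holds there. Lemma 4(2) gives a tree $T$ of height at most $H$, with a map $f:T\to M$, whose root satisfies $\neg\theta$. Its valuation is persistent because $f$ preserves $\le$.

In $T$, make $p_j$ true exactly at the $R_{u_j}$-successors of the root. These sets are upward closed. By Lemma 6(1), $\varphi$ fails at the root, and only its last conjunct can be responsible. So there are a node $z$ and $R_{v_j}$-successors $z_j$ of $z$ that satisfy $\mu_j\wedge p_j$. Here $z_0=z$, so $f(z)=x$ and $f(z_j)=x_j$.

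Let $b$ label the path from the root to $z$, and let $v'_j$ label the path from $z$ to $z_j$. Applying $f$, and using uniqueness of paths in $M$, we get $b\sqsubseteq w$ and $v'_j\sqsubseteq v_j$. Since $z_j$ satisfies $p_j$, we also have $u_j\sqsubseteq bv'_j\sqsubseteq bv_j$. Thus $b\in K$, $b\sqsubseteq w$ and $|b|\le H$. ∎

**Proposition 3.** *Condition (B) holds.*

*Proof.* Fix a $\equiv$-class $X$ of relevant words. There are finitely many languages of the form $(u^{-1}L_a)v^{-1}$. Let $K$ be the intersection of those that contain $X$. By relevance, one of them can be written with $v=\varepsilon$.

By Lemma 8, $K$ is a finite union of languages of the form treated in Lemma 9. So $K$ is finitely based, and each $w\in X$ admits some $b\sqsubseteq w$ in $K$ of bounded length. Now $uwv\in L_a$ implies $ubv\in L_a$ by the definition of $K$, and the converse holds by (1). Hence $b\equiv w$. Take the largest bound over the finitely many classes $X$. ∎

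Theorems 2 and 3 and Propositions 1–3 together prove Theorem 1(1).

## 6 Deciding uniform interpolation

### 6.1 The decision procedure

**Theorem 4.** *Given a regular grammar, automata for its languages $L_a$, and a Büchi automaton for $F$, one can decide each of (W), (A) and (B). If (B) holds, a bound $B$ is computable.*

*Proof.* The finite monoid $\Sigma^*/{\equiv}$ is computable from the automata. Write $[w]$ for the class of $w$.

Condition (W) is an inclusion between two effectively given ω-regular languages.

For (A), associate with a nonempty word $v$ the set
$$P(v)=\{([w],c,[w']):v=wcw'\}.$$
This set determines $[v]$, and $P(vc)$ is computable from $P(v)$ and $c$. So we can list the finitely many sets $P(v)$. The word $uv^\omega$ is recurrent exactly when, for some triple in $P(v)$ and some $a$, we have $uv^nw\in L_a$ for infinitely many $n$. The conclusion of (A) says that $(cw'w)^nc\in L_c$ for some triple and some $n\geq1$. Both statements can be checked in the monoid from $[u]$ and $P(v)$.

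For (B), call $w$ *reducible* if it splits into nonempty factors $w_1,\dots,w_n$, not all of length one, for which there are letters $c_j\sqsubseteq w_j$ with $c_1\cdots c_n\equiv w$. A finite automaton can guess and verify such data. So the relevant irreducible words form an effectively given regular language.

If this language is finite, repeated reduction proves (B), with $B$ the greatest length of its members. Conversely, assume (B). Let $w$ be relevant with $|w|>B$, and let $b$ be the word provided by (B). Fix a derivation of $w$ from $b$, and delete the letters of $b$ that produce the empty word. The result $b'$ satisfies $b\sqsubseteq b'\sqsubseteq w$, and hence $b'\equiv w$. So $w$ is reducible. Thus (B) holds exactly when the language is finite, which is decidable. ∎

The constructions of Sections 3 and 4 are effective once $B$ is known. This completes the proof of Theorem 1.

### 6.2 Applications

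In two families of logics, regularity, absorption and boundedness are automatic.

**Corollary 1.** *Let $\Sigma=\{a\}$ in the classical case, or $\Sigma=\{\iota,a\}$ with the requirements of Definition 2 in the intuitionistic case. Then every grammar is regular. For ω-regular $F$, the logic has uniform interpolation if and only if either $a\sqsubseteq a^n$ holds for no $n\ge2$, or $F$-frames have no infinite paths. In particular, iGL has uniform interpolation.*

*Proof.* Nonempty words with the same number of letters $a$ rewrite to each other. Regularity therefore follows from Parikh's theorem.

Suppose $a\sqsubseteq a^{k+1}$ with $k\ge1$. Then $a\sqsubseteq(aw)^ka$ for every $w$. Together with $\iota\sqsubseteq\iota^n$, this gives (A). Choose $j\ge1$ with $a^j\equiv a^{2j}$. For $m\geq j$ we have $a^m\sqsubseteq a^{m+jk}$ and $a^m\equiv a^{m+jk}$, which gives (B). Every infinite word is recurrent or ends in $\iota^\omega$. So (W) says that every infinite word has a suffix in $F$, that is, that $F$-frames have no infinite paths.

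If there is no such $k$, words in $L_a$ contain at most one $a$, and words in $L_\iota$ contain none. Any recurrent word then ends in $\iota^\omega$, and all three conditions hold. ∎

The next result extends the theorem on iSL from [10] to any finite number of modalities and any finite set of path axioms, and supplies its converse.

**Corollary 2.** *Let $G$ be a grammar and $F$ an ω-regular set that meet the requirements on $\iota$ in Definition 2. Suppose $G$ contains $\iota\rightsquigarrow a$, the axiom $p\to\Box_ap$, for every letter $a$. Then $G$ is regular, and $\mathsf I(G,F)$ has uniform interpolation if and only if $F$-frames have no infinite paths.*

*Proof.* We have $L_\iota=\Sigma^*$, and $c\sqsubseteq ucv$ for all $u,v$ and every letter $c$. So each $L_c$ is closed under insertion of letters, and is regular by Higman's lemma. Condition (A) is immediate. A sufficiently long word has two $\equiv$-equivalent nonempty prefixes. Deleting the factor between their ends, repeatedly, proves (B). Every infinite word is recurrent, so (W) is the stated condition. ∎

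In general, none of the three conditions follows from the other two. For (W), this is shown by K4. The following examples deal with (A) and (B).

**Example 1.** Take three GL modalities, with $\Box_cp\to\Box_ap\wedge\Box_bp$. The productions are
$$a\rightsquigarrow aa,\quad b\rightsquigarrow bb,\quad c\rightsquigarrow cc,\quad c\rightsquigarrow a,\quad c\rightsquigarrow b,$$
and $F=\Sigma^\omega$. Then $L_a=a^+$, $L_b=b^+$ and $L_c=\Sigma^+$. Condition (W) holds, and (B) holds with $B=1$. The recurrent word $(ab)^\omega$ violates (A). So the logic lacks uniform interpolation, although every modality satisfies Löb's axiom.

**Example 2.** Take $F=\emptyset$ and
$$a\rightsquigarrow ca,\quad a\rightsquigarrow d,\quad b\rightsquigarrow cb,\quad b\rightsquigarrow d.$$
Then $L_a=c^*\{a,d\}$ and $L_b=c^*\{b,d\}$. No word is recurrent, so (W) and (A) hold. The only word in $L_a\cap L_b$ that rewrites to $c^nd$ is $c^nd$ itself. Hence (B) fails, and so does uniform interpolation.

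This logic nevertheless has a cut-free calculus in which every premise is smaller than its conclusion. Use the K rule for each modality, with two changes on the left of the premise. The rule for $\Box_d$ also unboxes the $\Box_a$- and $\Box_b$-formulas, and the rule for $\Box_c$ retains them unchanged. Soundness is immediate, and a failed proof search yields a tree countermodel as it does for K.

## 7 Conclusion and future work

For regular grammar logics with ω-regular restrictions on infinite paths, uniform interpolation is a decidable property of the presentation. The same three conditions govern the classical and the box-only intuitionistic case, and one recursion computes the interpolants whenever the property holds.

The argument does not cover non-regular grammars, converse modalities or intuitionistic diamonds. Nor have we estimated the size of the interpolants, since Lemma 2 proves termination without giving a useful bound.

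A mechanisation of Definition 4 and Theorem 2 would give one verified interpolation program for the whole class. A constructive development in the style of [10] would first need a quantitative version of Lemma 1.

## References

1. B. Afshari, G. E. Leigh, G. Menéndez Turata. Uniform interpolation from cyclic proofs: the case of modal mu-calculus. TABLEAUX 2021.
2. A. Akbar Tabatabai, R. Jalali. Universal proof theory: semi-analytic rules and uniform interpolation. arXiv:1808.06258.
3. M. Bílková. Uniform interpolation and propositional quantifiers in modal logics. *Studia Logica* 85, 2007.
4. M. Bílková. Uniform interpolation in provability logics. Preprint, 2022.
5. W. Bucher, A. Ehrenfeucht, D. Haussler. On total regulators generated by derivation relations. ICALP 1985.
6. A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
7. G. D'Agostino, M. Hollenberg. Logical questions concerning the μ-calculus. *J. Symbolic Logic* 65, 2000.
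8. S. Demri, H. de Nivelle. Deciding regular grammar logics with converse through first-order logic. *J. Logic, Language and Information* 14, 2005.
9. L. Fariñas del Cerro, M. Penttonen. Grammar logics. *Logique et Analyse* 31, 1988.
10. H. Férée, I. van der Giessen, S. van Gool, I. Shillito. Mechanised uniform interpolation for modal logics K, GL, and iSL. IJCAR 2024. arXiv:2402.10494.
11. S. Ghilardi. An algebraic theory of normal forms. *Ann. Pure Appl. Logic* 71, 1995.
12. S. Ghilardi, M. Zawadowski. Undefinability of propositional quantifiers in the modal system S4. *Studia Logica* 55, 1995.
13. S. Ghilardi, M. Zawadowski. *Sheaves, Games, and Model Completions*. Kluwer, 2002.
14. I. van der Giessen. *Uniform Interpolation and Admissible Rules*. PhD thesis, Utrecht University, 2022.
15. R. Goré, L. A. Nguyen. A tableau calculus with automaton-labelled formulae for regular grammar logics. TABLEAUX 2005.
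16. R. Iemhoff. Uniform interpolation and the existence of sequent calculi. *Ann. Pure Appl. Logic* 170, 2019.
17. T. Kowalski, G. Metcalfe. Uniform interpolation and coherence. *Ann. Pure Appl. Logic* 170, 2019.
18. M. Kunc. Regular solutions of language inequalities and well quasi-orders. *Theoret. Comput. Sci.* 348, 2005.
19. X. Li. The failure of the uniform interpolation property of intuitionistic epistemic logic IEL. arXiv:2611.38896.
20. L. Maksimova. Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras. *Algebra and Logic* 16, 1977.
21. A. M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. *J. Symbolic Logic* 57, 1992.
22. L. Sacchetti. The fixed point property in modal logic. *Notre Dame J. Formal Logic* 42, 2001.
23. V. Yu. Shavrukov. Subalgebras of diagonalizable algebras of theories containing arithmetic. *Dissertationes Math.* 323, 1993.
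24. B. Sierra Miranda, T. Studer. Uniform Lyndon interpolation via non-wellfounded proofs. arXiv:2606.31890.
25. B. Sierra Miranda, T. Studer. Proof theory and interpolation for Sacchetti's logics. arXiv:2607.06359.
26. W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, vol. B, 1990.
27. A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, 1996.
28. A. Visser, T. Litak. Lewis and Brouwer meet Strong Löb. arXiv:2404.11969.
29. P. Wolper. Temporal logic can be more expressive. *Information and Control* 56, 1983.
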